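# The convex objective functions for which the closed cone constraint qualification closes the duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an arbitrary real Banach space we characterize the proper, convex and lower semicontinuous functions that have zero Fenchel duality gap over every closed convex set meeting their domain. They are exactly the objectives for which the closed cone constraint qualification $(CCCQ)$ always closes the Lagrange duality gap, provided that some feasible point lies in the domain. The characterization follows from a formula, in terms of the objective alone, for the supremum of its duality gaps. In reflexive spaces it splits into a condition on boundary rays and a weak compactness condition. Under the same feasibility assumption we also characterize the functions for which strong duality always holds, and those for which the closure can always be omitted from the Moreau-Rockafellar formula. Finally, every separable nonreflexive Banach space contains a bounded closed convex set, with empty interior and not weakly compact, whose indicator function has the latter property.

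**Key Words.** convex optimization, constraint qualifications, conjugate duality, zero duality gap, weak compactness

**AMS subject classification.** 46N10, 46B10, 49N15, 90C25

## 1 Introduction

The closed cone constraint qualification $(CCCQ)$ of Jeyakumar, Dinh and Lee (cf. [16]) guarantees strong Lagrange duality for cone constrained problems with a continuous convex objective $f$. Boţ and Wanka (cf. [6]) showed that it is equivalent to strong duality for all linear objectives and that it makes the Fenchel and Fenchel-Lagrange dual values agree. What remains is the gap between the primal problem and its Fenchel dual, and this depends on $f$. In order to go beyond continuous objectives, they assumed that $f^*\Box\delta_A^*$ is lower semicontinuous and exact at $0$, where $A$ is the feasible set. This hypothesis has to be checked anew for each $A$. It leaves open the question of which objectives need nothing besides $(CCCQ)$ and feasibility.

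The classical sufficient conditions rest either on interior points (cf. [3], [5], [18], [19]) or on compactness and recession arguments (cf. [10], [13]). The closedness condition in [7] and the equivalent conditions for a zero gap in [4] are again statements about a given collection of functions. The converse results closest to our question concern sets. Gale and Klee [14] characterized, by the absence of boundary rays and asymptotes, the closed convex sets in $\mathbb R^n$ that can be strongly separated from every disjoint closed convex set. Related results in reflexive spaces are given in [1] and [12], and [11] contains a converse for the interior-point condition which concerns dual attainment. Relaxations in the bidual have recently been studied in [8]. We know of no earlier characterization of the objectives that never produce a Fenchel duality gap.

We give one for all proper, convex and lower semicontinuous functions on a Banach space. In fact we compute the supremum of the gaps of $f$ over all closed convex sets meeting its domain, and show that it is enough to consider sets which meet the domain in a point or a ray. The main work lies in constructing these sets. If the domain has interior points or the space is reflexive, the result says that a condition on boundary rays and a weak compactness condition are together necessary and sufficient. In general there is a further way for the gap to close, namely through an interior point that exists only in the bidual. We show that this happens in every separable nonreflexive space.

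Section 2 collects the tools and reduces the question about $(CCCQ)$ to Fenchel duality. Section 3 contains the main theorem. Strong duality and the Moreau-Rockafellar formula are treated in Section 4, and the nonreflexive construction in Section 5. Brief conclusions follow.

## 2 Notation and preliminary results

Let $X$ be a real Banach space, regarded as a subspace of $X^{**}$, and let $B$ and $B^{**}$ be the two closed unit balls. We write $\langle p,x\rangle$ for the pairing of $p\in X^*$ with $x\in X^{**}$. For $E\subseteq X$ we denote by $\delta_E$ its *indicator function*, by $\sigma_E$ its *support function*, by $\overline{co}(E)$ its *closed convex hull* and by $\widetilde E$ its weak\* closure in $X^{**}$. A *ray* is a set $a+\mathbb R_+e$ with $a,e\in X$ and $e\ne0$. The symbol $\Box$ stands for infimal convolution.

Throughout the paper $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Its biconjugate $f^{**}$ is defined on $X^{**}$. We put
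$$D=dom(f),\qquad \Omega=int(dom(f^{**})),\qquad L_R=\{x\in RB:f(x)\le R\},$$
the interior being taken in the norm of $X^{**}$. Further, $[f\le\beta]$ is a *sublevel set* of $f$, and $N_D(a)=\{q\in X^*:\langle q,y-a\rangle\le0\ \forall y\in D\}$. Recall that $int(D)=core(D)$ and that $f$ is continuous on this set. If $f$ is bounded above on one ray with direction $e$, then $f(y+te)\le f(y)$ for all $y\in X$ and $t\ge0$.

A closed convex set $A$ is called *admissible* if $A\cap D\ne\emptyset$. The optimal values of the problem of minimizing $f$ over $A$ and of its Fenchel dual are
$$v(A)=\inf_{x\in A}f(x),\qquad d(A)=\sup_{p\in X^*}\{-f^*(p)-\sigma_A(-p)\}.$$
*Strong duality* means that $v(A)=d(A)$ and the supremum is attained, the value $-\infty$ being allowed.

**Definition 2.1** *The function $f$ is called gap-free if $v(A)=d(A)$ for every admissible set $A$.*

For admissible $A$ one has the standard formula
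$$d(A)=\lim_{\varepsilon\downarrow0}\ \inf\{f(y):dist(y,A)<\varepsilon\}.\tag{1}$$
Indeed, the two sides are the values at $0$ of the biconjugate and of the lower semicontinuous envelope of the convex function $z\mapsto\inf_{x\in A}f(x+z)$. They agree because this function is not $+\infty$ at $0$. We also need two classical results.

**Proposition 2.1** (cf. [3], [18]) *If $h_1,h_2$ are proper, convex and lower semicontinuous on $X$ and $0\in core(dom(h_1)-dom(h_2))$, then $\inf(h_1+h_2)=\max_{p\in X^*}\{-h_1^*(p)-h_2^*(-p)\}$.*

**Proposition 2.2** (Kadec-Pełczyński, cf. Theorem 1.5.6 in [2]) *Let $E\subseteq X$ be bounded and at positive distance from $0$. Then $E$ contains a basic sequence, unless its weak closure is weakly compact and does not contain $0$.*

The next lemma describes the role of $\Omega$.

**Lemma 2.3**

*(i) A point $\xi\in X^{**}$ belongs to $\Omega$ if and only if there are $R,r>0$ such that*
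$$\sigma_{L_R}(p)\ge\langle p,\xi\rangle+r\|p\|\qquad\forall p\in X^*.\tag{2}$$

*(ii) $\Omega\cap X=int(D)$.*

*(iii) If $A$ is closed and convex and $\widetilde A\cap\Omega\neq\emptyset$, then $0\in int(D-A)$.*

*(iv) If $F\subseteq D\setminus int(D)$ is nonempty, convex and finite dimensional, then there is $u\in X$ such that*
$$(F+tu)\cap D=\emptyset\qquad\forall t>0.\tag{3}$$

**Proof.** We start with an observation valid in any Banach space. If $E$ is convex, $\eta\in\widetilde E$ and $\rho>\|\eta\|$, then $\eta$ is in the weak\* closure of $E\cap\rho B$. Otherwise $E\cap W$ misses $\rho B$ for some convex weak\* neighbourhood $W$ of $\eta$. A functional of norm one is then at least $\rho$ on $E\cap W$, hence also at $\eta$, which is impossible.

(i) By separation, (2) means that $\xi+rB^{**}\subseteq\widetilde{L_R}$. Since $f^{**}\le R$ on $\widetilde{L_R}$, this implies $\xi\in\Omega$. Conversely, if $\xi\in\Omega$, then $f^{**}$ is norm continuous at $\xi$, so that $f^{**}\le c$ on some ball $\xi+rB^{**}$. Now $epi(f^{**})$ is the weak\* closure of $epi(f)$. By the observation, $(\xi+rB^{**})\times\{c\}$ lies in the weak\* closure of a bounded part of $epi(f)$, which gives (2).

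(ii) For $\xi\in X$, condition (2) means that $\xi+rB\subseteq L_R$.

(iii) Take $\xi\in\widetilde A\cap\Omega$, numbers $R,r$ as in (2), and $A_0=A\cap(\|\xi\|+1)B$. Then $\xi\in\widetilde{A_0}$, so $E=L_R-A_0$ satisfies $\sigma_E\ge r\|\cdot\|$, that is, $rB\subseteq cl(E)$. By successive approximation, every $z\in\frac r2B$ can be written as $\sum_{n\ge1}2^{-n}e_n$ with $e_n\in E$. Since $L_R$ and $A_0$ are bounded, closed and convex, it follows that $z\in E$.

(iv) Let $c$ be a relative interior point of $F$. As $c\notin core(D)$, there is $u$ with $c+tu\notin D$ for all $t>0$. For $z\in F$ we can write $c=\lambda z+(1-\lambda)z'$ with $z'\in F$ and $\lambda\in(0,1)$. Thus $z+tu\in D$ would imply $c+\lambda tu\in D$. □

We turn to the constraint systems considered in [6]. Let $C\subseteq X$ be closed and convex, $S$ a closed convex cone in a Banach space $Z$ with dual cone $S^*$, and $g:X\to Z$ continuous and $S$-convex. Assume that $A=C\cap g^{-1}(-S)$ is admissible, and write $\lambda g=\langle\lambda,g(\cdot)\rangle$. The Lagrange and Fenchel-Lagrange duals are
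$$(D_L)\quad\sup_{\lambda\in S^*}\inf_{x\in C}\{f(x)+\lambda g(x)\},$$
$$(D_{FL})\quad\sup_{p\in X^*,\,\lambda\in S^*}\Big\{-f^*(p)+\inf_{x\in C}[\langle p,x\rangle+\lambda g(x)]\Big\}.$$
Their optimal values satisfy $v(D_{FL})\le v(D_L)\le v(A)$. The closed cone constraint qualification reads
$$(CCCQ):\quad\bigcup_{\lambda\in S^*}epi((\lambda g)^*)+epi(\delta_C^*)\ \text{ is weak* closed}.$$
By Theorem 3.2 in [6], it holds if and only if
$$\inf_{x\in A}\langle p,x\rangle=\max_{\lambda\in S^*}\inf_{x\in C}\{\langle p,x\rangle+\lambda g(x)\}\qquad\forall p\in X^*.\tag{4}$$

**Proposition 2.4** *The following are equivalent:*

*(i) $f$ is gap-free;*

*(ii) $v(A)=d(A)=v(D_L)=v(D_{FL})$ for every system as above satisfying $(CCCQ)$;*

*(iii) $v(A)=v(D_L)$ for every system as above satisfying $(CCCQ)$.*

*They remain equivalent if in each statement the duals are also required to have optimal solutions.*

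**Proof.** Under (4) we have $v(D_{FL})=d(A)$, and each solution $p$ of the Fenchel dual extends to a solution $(p,\lambda)$ of $(D_{FL})$. If $d(A)=v(A)$, this $\lambda$ solves $(D_L)$ by the Young-Fenchel inequality. Hence (i) implies (ii), which clearly implies (iii).

Assume (iii) and let $A$ be admissible. Take $C=X$, $Z=\mathbb R$, $S=\mathbb R_+$ and $g=dist(\cdot,A)$. Then (4) holds with $\lambda=\|p\|$. By Proposition 2.1,
$$\inf(f+\lambda g)=\max_{\|p\|\le\lambda}\{-f^*(p)-\sigma_A(-p)\}\qquad\forall\lambda\ge0.$$
So $v(D_L)=d(A)$, and a solution of $(D_L)$ gives a solution of the Fenchel dual. □

## 3 A characterization of the gap-free functions

**Definition 3.1** *Let $a\in D$ and $\beta\in\mathbb R$. We call $w\in X^{**}$ a boundary direction of level $\beta$ at $a$ if there is a sequence $(y_n)$ in $[f\le\beta]$ such that $w$ is a weak\* cluster point of*
$$w_n=\frac{y_n-a}{s_n},\qquad s_n=1+\|y_n-a\|,$$
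*and at least one of the following conditions holds:*

$(T_1)$ *$\langle q,y_n-a\rangle\to0$ for some nonzero $q\in N_D(a)$;*

$(T_2)$ *$(X+\mathbb Rw)\cap\Omega=\emptyset$.*

*We put $\Gamma(a,w)=(a+\mathbb R_+w)\cap X$ and $m(a,w)=\inf_{\Gamma(a,w)}f$.*

The set $\Gamma(a,w)$ is a ray if $w\in X\setminus\{0\}$, and it is $\{a\}$ otherwise. For $w\in X$, condition $(T_2)$ just says that $int(D)=\emptyset$. Under $(T_1)$ we have $\langle q,w\rangle=0$.

**Lemma 3.1** *If a boundary direction $w$ of level $\beta$ at $a$ belongs to $X$ and $m(a,w)>\beta$, then $f(y+tw)\le f(y)$ for all $y\in D$ and $t\ge0$.*

**Proof.** Pass to a subnet along which $w_n\to w$ weakly and $s_n\to s\in[1,+\infty]$. If $s$ were finite, then $y_n\to a+sw$ weakly and $f(a+sw)\le\beta$, contrary to the assumption. So $s=+\infty$, and $(1-t/s_n)y+(t/s_n)y_n\to y+tw$ weakly. The claim follows by convexity and weak lower semicontinuity. □

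Our feasible sets will be obtained by pushing a sequence slightly out of $D$.

**Lemma 3.2** *Let $F$ be closed and convex with $0\in F\cap D$, and let $u$ satisfy (3). Let $(y_n)$ be a sequence in $[f\le\beta]$ with $dist(y_n,F)\to0$, and put*
$$Q=\bigcap_{N\ge1}\overline{co}\big(\{0\}\cup\{y_n:n\ge N\}\big).$$
*Then there is an admissible set $A$ with $A\cap D=Q$ and $d(A)\le\beta$.*

**Proof.** Choose $z_n\in F$ with $\|z_n-y_n\|\to0$, and put
$$x_n=z_n+u/n,\qquad A=\overline{co}\big(\{0\}\cup\{x_n:n\ge1\}\big).$$
Since $\|x_n-y_n\|\to0$, we have $Q\subseteq A$ and, by (1), $d(A)\le\beta$. Also $Q\subseteq D$, because $f\le\max\{f(0),\beta\}$ on $Q$.

Let $x\in A\cap D$. Write $x=\lim_k\sum_n\lambda_n^kx_n$ with finitely supported coefficients $\lambda^k_n\ge0$ such that $\sum_n\lambda_n^k\le1$. We may assume that $\tau_k=\sum_n\lambda_n^k/n$ converges to some $\tau\ge0$. Then $x-\tau u\in F$, so $\tau=0$ by (3). Hence $\lambda_n^k\le n\tau_k\to0$ for each fixed $n$. Together with $\|x_n-y_n\|\to0$ this gives $x=\lim_k\sum_{n\ge N}\lambda_n^ky_n$ for every $N$, that is, $x\in Q$. □

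We can now prove the main result.

**Theorem 3.3** *Let $a\in D$ and $\beta\in\mathbb R$.*

*(a) If $A$ is closed and convex, $a\in A$ and $d(A)<\beta<v(A)$, then there is a boundary direction $w$ of level $\beta$ at $a$ with $\Gamma(a,w)\subseteq A$.*

*(b) If $w$ is a boundary direction of level $\beta$ at $a$ and $m(a,w)>\beta$, then there is an admissible set $A$ with $A\cap D=\Gamma(a,w)$ and $d(A)\le\beta$.*

*Consequently,*
$$\sup_A\,\{v(A)-d(A)\}=\max\Big\{0,\ \sup_{a,\beta,w}\{m(a,w)-\beta\}\Big\},\tag{5}$$
*where $A$ runs over the admissible sets with $v(A)$ finite, and $w$ over the boundary directions of level $\beta$ at $a$. In particular, $f$ is gap-free if and only if $m(a,w)\le\beta$ for all such $a,\beta,w$.*

**Proof.** (a) By (1) there are $x_n\in A$ and $y_n\in[f\le\beta]$ with $\|x_n-y_n\|\to0$. We may assume that $s_n\to s\in[1,+\infty]$. Let $w$ be a weak\* cluster point of $(w_n)$. Since $a+(x_n-a)/s_n\in A$ and $f(a+w_n)\le f(a)$, we have
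$$a,\ a+w\in\widetilde A\cap dom(f^{**}).\tag{6}$$

If $\Omega=\emptyset$, then $(T_2)$ holds. Let $\Omega\ne\emptyset$. As there is a duality gap, Lemma 2.3 (iii) and Proposition 2.1 show that $\widetilde A\cap\Omega=\emptyset$. So there are $\Phi\in X^{***}$ and $c\in\mathbb R$ with $\Phi<c$ on $\Omega$ and $\Phi\ge c$ on $\widetilde A$. Then $\Phi\le c$ on $dom(f^{**})$, and (6) gives $\Phi(a)=c$ and $\Phi(w)=0$. Let $q$ be the restriction of $\Phi$ to $X$. If $q\neq0$, then $q\in N_D(a)$, and $\langle q,y_n\rangle\le c\le\langle q,x_n\rangle$ yields $(T_1)$. If $q=0$, then $c=0$ and $\Phi$ vanishes on $X+\mathbb Rw$, which yields $(T_2)$.

It remains to check that $\Gamma(a,w)\subseteq A$. This is trivial if $w\notin X$. Let $w\in X$ and $0\le t<s$. Then $a+t(x_n-a)/s_n\in A$ for large $n$, whence $a+tw\in A$. If $s$ were finite, $a+sw$ would belong to $A$ and be a weak cluster point of $(y_n)$, giving $v(A)\le\beta$. So $s=+\infty$ and the whole ray lies in $A$.

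(b) After a translation we may assume that $a=0$. Let $(y_n)$ be as in Definition 3.1. Under $(T_1)$, relation (3) holds for $F=\ker q$ and any $u$ with $\langle q,u\rangle=1$. We distinguish two cases.

*Case 1: $w\in X\setminus\{0\}$.* Under $(T_1)$ we take $F$ and $u$ as just described. Otherwise $int(D)=\emptyset$. Then we replace $(y_n)$ by the constant sequence $y_1$ and take $F=[0,y_1]+\mathbb R_+w$. This set lies in $D$ by Lemma 3.1, so Lemma 2.3 (iv) provides $u$.

In both situations put $t_n=n(1+\|y_n\|)$ and $y_n'=y_n+t_nw$. Then $f(y_n')\le\beta$ by Lemma 3.1, $dist(y'_n,F)\to0$, and $y_n'/t_n\to w$ in norm. Apply Lemma 3.2 to $(y'_n)$. The corresponding set $Q$ contains $\mathbb R_+w$, since $ty'_n/t_n\to tw$.

For the reverse inclusion let $0<\varepsilon<\|w\|$, and choose $N$ with $\|y'_n/t_n-w\|\le\varepsilon$ for $n\ge N$. A nonnegative combination $x=\sum_{n\ge N}\lambda_ny_n'$ satisfies $\|x-\mu w\|\le\varepsilon\mu$, where $\mu=\sum\lambda_nt_n$. Hence
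$$dist(x,\mathbb R_+w)\le\frac{\varepsilon\|x\|}{\|w\|-\varepsilon}.$$
Letting $\varepsilon\downarrow0$ we obtain $Q=\mathbb R_+w$, as required.

*Case 2: $w=0$ or $w\notin X$.* Now $f(0)>\beta$, so $\inf_n\|w_n\|>0$ by lower semicontinuity. Let $X_0$ be the closed linear span of $(w_n)$. The open sets $\{x:\langle\psi,x-w\rangle\ne0\}$, $\psi\in X^*$, cover the separable metric space $X_0\setminus\{w\}$. So the sets belonging to some sequence $(\psi_j)_{j\ge1}$ cover it as well. If $w\ne0$, we arrange in addition that $\langle\psi_1,w\rangle=2$.

We choose inductively indices $n_1<n_2<\dots$ and, if $(T_1)$ fails, functionals $q_k$ of norm one. Write $v_k=w_{n_k}$. At step $k$ we first use that $w$ is a cluster point to find $n_k$ with
$$|\langle\psi_j,v_k-w\rangle|\le2^{-k}\quad(j\le k),\qquad|\langle q_j,v_k-w\rangle|\le2^{-k}\quad(j<k).\tag{7}$$
Under $(T_1)$ the second requirement is omitted and the step is finished.

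Otherwise $(T_2)$ holds. Put $R_k=k+\max\{1,f(0)\}$. The $k+2$ points $0,w,v_1,\dots,v_k$ lie in $\widetilde{L_{R_k}}$, and their barycenter $b$ is not in $\Omega$. By Lemma 2.3 (i) there is $q_k$ of norm one with
$$\sigma_{L_{R_k}}(q_k)-\langle q_k,b\rangle<\frac1{k^2(k+2)}.$$
The left-hand side is the mean of the nonnegative numbers $\sigma_{L_{R_k}}(q_k)-\langle q_k,\zeta\rangle$, where $\zeta$ runs over the $k+2$ points. So each of these numbers is less than $k^{-2}$. Since $0$ is one of the points, we get
$$\sigma_{L_{R_k}}(q_k)\le k^{-2},\qquad|\langle q_k,w\rangle|\le k^{-2},\qquad|\langle q_k,v_i\rangle|\le k^{-2}\quad(i\le k).\tag{8}$$
This completes the induction.

By (7) and the choice of $(\psi_j)$, a weak cluster point of $(v_k)$ in $X$ must equal $w$, and is therefore $0$. Proposition 2.2 now gives an infinite set $I$ such that $(v_i)_{i\in I}$ is a basic sequence. The closed spans of its tails intersect in $\{0\}$. Hence the set $Q$ associated with $(y_{n_i})_{i\in I}$ is $\{0\}=\Gamma(0,w)$. Under $(T_1)$, Lemma 3.2 finishes the proof.

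If $(T_1)$ fails, let $F$ be the closed convex cone generated by $(v_i)_{i\in I}$. It contains every $y_{n_i}$ with $i\in I$, so it only remains to find $u$ satisfying (3). Consider a finite sum $z=\sum_{i\in I}c_iv_i$ with $c_i\ge0$. The basic sequence being bounded away from $0$, there is a constant $K$, independent of $z$, with $c_i\le K\|z\|$ for all $i$. By (7) and (8),
$$|\langle q_k,z\rangle|\le K\|z\|\,(k^{-1}+2^{-k})+|\langle q_k,w\rangle|\sum_ic_i.$$
The last term vanishes if $w=0$. If $w\neq0$, then $\langle\psi_1,v_i\rangle\ge1$ for all $i$, so $\sum_ic_i\le\|\psi_1\|\|z\|$. In both cases there is a constant $K'$ with
$$k\,|\langle q_k,z\rangle|\le K'\|z\|\qquad\forall z\in F,\ k\ge1.$$
On the other hand, each $y\in D$ belongs to $L_{R_k}$ for large $k$, and then $k\langle q_k,y\rangle\le1$ by (8). Thus the sequence $(kq_k)$ is bounded above at every point of the cone generated by $D-F$. Since $\|kq_k\|=k$, the Banach-Steinhaus theorem shows that this cone is not the whole space. Any $u$ outside it satisfies (3), and Lemma 3.2 applies.

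Finally, in (a) we have $m(a,w)\ge v(A)$, and in (b) we have $v(A)=m(a,w)$. This proves (5). □

In many situations the bidual can be removed from the criterion. If $int(D)\ne\emptyset$, let $\mathcal H$ be the family of closed hyperplanes which meet $D$ but not $int(D)$. If $int(D)=\emptyset$, let $\mathcal H=\{X\}$, and note that $d(X)=\inf f$. Consider the following conditions:

$(RC)$: if $H\in\mathcal H$ and $f$ is finite and nonincreasing along a ray $\rho\subseteq H$, then $\inf_\rho f=d(H)$;

$(WC)$: if $H\in\mathcal H$ and $\beta<\sup_{H\cap D}f$, then every sequence $(y_n)$ in $[f\le\beta]$ with $dist(y_n,H)\to0$ has a subsequence along which either $y_n$ converges weakly, or $\|y_n\|\to\infty$ and $y_n/\|y_n\|$ converges weakly to a nonzero vector.

**Theorem 3.4** *If $(RC)$ and $(WC)$ hold, then $f$ is gap-free. Conversely, a gap-free function always satisfies $(RC)$. It also satisfies $(WC)$ if $int(D)\neq\emptyset$ or $\Omega=\emptyset$, in particular if $X$ is reflexive.*

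**Proof.** Assume both conditions, and suppose that $m(a,w)>\beta$ for a boundary direction $w$ of level $\beta$ at $a$, generated by $(y_n)$. There is $H\in\mathcal H$ with $a\in H$ and $dist(y_n,H)\to0$, because $(T_2)$ is impossible when $int(D)\ne\emptyset$. We have $\beta<f(a)$, so $a$ is not a weak cluster point of $(y_n)$. By $(WC)$, every subsequence of $(w_n)$ therefore has a further subsequence with a nonzero weak limit. By the Eberlein-Šmulian theorem and the weak metrizability of separable weakly compact sets, $w\in X\setminus\{0\}$. The ray $\Gamma(a,w)$ lies in $H$, and $f$ is nonincreasing along it by Lemma 3.1. Now $(RC)$ and (1) give $m(a,w)=d(H)\le\beta$, a contradiction. So $f$ is gap-free.

Conversely, let $f$ be gap-free. Take $H$ and $\rho=a+\mathbb R_+e$ as in $(RC)$, with $\|e\|=1$, and let $\beta>d(H)$. By (1) there are $y_n\in[f\le\beta]$ with $dist(y_n,H)\to0$. The sequence $y_n+n(1+\|y_n\|)e$ shows that $e$ is a boundary direction of level $\beta$ at $a$. So $\inf_\rho f\le\beta$. As $\inf_\rho f\ge v(H)\ge d(H)$, condition $(RC)$ follows.

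Now let $int(D)\neq\emptyset$ or $\Omega=\emptyset$. Take $H,\beta,(y_n)$ as in $(WC)$, and $a\in H\cap D$ with $f(a)>\beta$. Every weak\* cluster point $w$ of $(w_n)$ is a boundary direction, by $(T_1)$ in the first case and by $(T_2)$ in the second. Hence $m(a,w)\le\beta<f(a)$, which forces $w\in X\setminus\{0\}$. So $\{w_n\}$ is relatively weakly compact. Along a subsequence, $w_n$ converges weakly to some $w\ne0$ and $s_n\to s\in[1,+\infty]$. The cases $s<+\infty$ and $s=+\infty$ give the two alternatives in $(WC)$. □

Condition $(WC)$ is automatic in finite dimensions, and $(RC)$ is vacuous if the sublevel sets are bounded. This gives the following consequence.

**Corollary 3.5**

*(a) If $X$ is finite dimensional, then $f$ is gap-free if and only if $(RC)$ holds.*

*(b) If $\Omega=\emptyset$ and the sublevel sets of $f$ are bounded, then $f$ is gap-free if and only if $[f\le\beta]$ is weakly compact for every $\beta<\sup_Df$.*

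**Remark 1.** One has $\Omega=\emptyset$ if $D$ lies in a closed hyperplane. The same is true if $X=L^1[0,1]$ and $D$ consists of nonnegative functions, as in entropy minimization. Indeed, (2) with $p=-1_E$ would give $\langle1_E,\xi\rangle\ge r$ for every set $E$ of positive measure, which contradicts finite additivity. For such objectives with bounded sublevel sets, the weak compactness in Corollary 3.5 (b) is therefore necessary.

## 4 Connections to strong duality and to the Moreau-Rockafellar formula

Requiring dual attainment leaves a much smaller class. By Proposition 2.4, the next theorem identifies the objectives for which $(CCCQ)$ and feasibility imply strong duality for all three duals.

**Theorem 4.1** *Strong duality holds for every admissible set if and only if one of the following conditions is fulfilled:*

*(i) $f$ is constant on $D$;*

*(ii) $int(D)\ne\emptyset$, and $\mathbb Rq\cap\partial f(a)\ne\emptyset$ for every $a\in D$ and every nonzero $q\in N_D(a)$.*

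**Proof.** For $a\in A\cap D$, the dual objective takes the value $f(a)$ at $p$ if and only if
$$p\in\partial f(a)\quad\text{and}\quad\langle p,x-a\rangle\ge0\quad\forall x\in A.\tag{9}$$

"$\Leftarrow$" Under (i) we can take $p=0$. Assume (ii). If $A$ meets $int(D)$, Proposition 2.1 applies. Otherwise fix $a\in A\cap D$. By separation there is a nonzero $q\in N_D(a)$ with $\langle q,x-a\rangle\ge0$ on $A$. Some multiple $tq$ lies in $\partial f(a)$. Since $\partial f(a)+N_D(a)\subseteq\partial f(a)$, we may take $t\ge0$. Then $p=tq$ satisfies (9).

"$\Rightarrow$" Let $[a,y]$ be a segment in $D\setminus int(D)$, and take $u$ from Lemma 2.3 (iv) for $F=[a,y]$. The compact convex set
$$A=\{a+s(y-a)+tu:\ 0\le s\le1,\ s^2\le t\le s\}$$
meets $D$ only in $a$. So some $p$ satisfies (9). Taking $t=s^2$ and letting $s\downarrow0$, we get $\langle p,y-a\rangle\ge0$, and thus $f(y)\ge f(a)$. By symmetry, $f$ is constant on every convex subset of $D\setminus int(D)$. If $int(D)=\emptyset$, this is (i).

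Otherwise let $a\in D$, $q\in N_D(a)\setminus\{0\}$ and $A=a+\ker q$. By what we have just shown, $v(A)=f(a)$. A dual solution $p$ satisfies (9), so it vanishes on $\ker q$ and is a multiple of $q$. □

**Remark 2.** The objective used in the example of [6] is $f(x)=x_1$ for $x_1\ge0$ and $f(x)=+\infty$ otherwise. It satisfies (ii) in every dimension. On $\mathbb R^3$, however, the function $f(x)-x_2$ violates $(RC)$ along the $x_3$-axis. Hence there are admissible sets $A$ for which $f^*\Box\delta_A^*$ differs from its lower semicontinuous envelope $(f+\delta_A)^*$. For these sets strong duality holds, although the hypothesis of Theorem 4.5 in [6] fails.

We now replace $\delta_A$ by an arbitrary convex function. We say that $f$ has an *affine asymptote* along a ray $a+\mathbb R_+e\subseteq D$ if, for some $c\in\mathbb R$, the function $f(a+te)-ct$ has a finite limit as $t\to\infty$.

**Theorem 4.2** *The following are equivalent:*

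*(i) $(f+h)^*=f^*\Box h^*$ for every proper, convex and lower semicontinuous $h$ with $dom(h)\cap D\ne\emptyset$;*

*(ii) the function $\hat f(x,r)=f(x)+r$ on $X\times\mathbb R$ is gap-free, that is, it satisfies the criterion of Theorem 3.3.*

*If $X$ is reflexive, they are also equivalent to:*

*(iii) $f$ has no affine asymptote along a ray in $D\setminus int(D)$, and there are no $H\in\mathcal H$ and $y_n\in D$ such that*
$$dist(y_n,H)\to0,\quad\|y_n\|\to\infty,\quad\frac{y_n}{\|y_n\|}\to0\text{ weakly},\quad\limsup_n\frac{f(y_n)}{\|y_n\|}\le0.\tag{10}$$

**Proof.** For $A=epi(h-p)$, the primal and dual values of $\hat f$ over $A$ are $-(f+h)^*(p)$ and $-(f^*\Box h^*)(p)$. Hence (ii) implies (i).

Conversely, let $A$ be admissible for $\hat f$, with finite primal value. Then $(0,-1)$ is not a recession direction of $A$. So $A$ contains no sequence $(x_n,r_n)$ with $(x_n)$ bounded and $r_n\to-\infty$. It follows that $h(x)=\inf\{r:(x,r)\in A\}$ is proper, convex and lower semicontinuous. The primal and dual values are $-(f+h)^*(0)$ and $-(f^*\Box h^*)(0)$, so (i) implies (ii).

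Let $X$ be reflexive. We apply Theorem 3.4 to $\hat f$. The relevant family consists of the sets $H\times\mathbb R$ with $H\in\mathcal H$. On each of them the dual value is $-\infty$, and the finite values of $\hat f$ are unbounded above. Every ray in $D\setminus int(D)$ lies in some $H\in\mathcal H$, and a convex function on $\mathbb R_+$ with a finite limit at infinity is nonincreasing. Considering the directions $(e,-c)$, we see that $(RC)$ for $\hat f$ is the first part of (iii). The direction $(0,-1)$ imposes no restriction.

By reflexivity, $(WC)$ fails for $\hat f$ exactly when some sublevel set contains a sequence $(y_n,r_n)$ which approaches some $H\times\mathbb R$, tends to infinity in norm, and is weakly null after normalization. For such a sequence $r_n=o(\|y_n\|)$, and (10) follows. Conversely, (10) produces such a sequence with $r_n=-\max\{f(y_n),0\}$. □

In finite dimensions (10) is impossible, so only the condition on asymptotes remains.

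**Example.** Let $f(x_1,x_2)=e^{-x_2}$ for $x_1\ge0$, and $f=+\infty$ elsewhere in $\mathbb R^2$. The only member of $\mathcal H$ is the $x_2$-axis. Its dual value is $0$, which is also the limit of $f$ along the upward rays. So $f$ is gap-free by Corollary 3.5. On the other hand, it satisfies neither the criterion of Theorem 4.1 nor that of Theorem 4.2.

## 5 Zero duality gap without interior points or weak compactness

Theorem 3.4 does not assert the necessity of $(WC)$ when $int(D)=\emptyset$ and $\Omega\ne\emptyset$. We show that it can fail in this case. The construction starts from a sequence of the kind introduced by James [15]. Matoušková and Stegall [17] used such sequences to obtain closed convex sets with empty interior that contain translates of all compact sets. We add a rounding by squared distances to finite dimensional subspaces, a device familiar from renorming theory (cf. [9]).

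**Theorem 5.1** *Every separable nonreflexive Banach space $X$ contains a bounded closed convex set $M$ such that:*

*(i) $M$ has empty interior, lies in no closed hyperplane and is not weakly compact;*

*(ii) $(\delta_M+h)^*=\sigma_M\Box h^*$ for every proper, convex and lower semicontinuous $h$ with $dom(h)\cap M\ne\emptyset$.*

*Moreover, there is $p\in X^*$ such that $\delta_M-p$ is gap-free and violates $(WC)$.*

**Proof.** Fix a dense sequence $(e_k)$ in $X$ and $\xi_0\in X^{**}$ with $\|\xi_0\|<2$ and $dist(\xi_0,X)>1$. Put $E_0=\{0\}$ and $E_1=\mathbb Re_1$. Given the finite dimensional space $E_k$, $k\ge1$, choose $p_k\in X^*$ vanishing on $E_k$, with $\|p_k\|\le1$ and $\langle p_k,\xi_0\rangle=1$. By Helly's lemma there is $x_k\in2B$ with $\langle p_j,x_k\rangle=1$ for $j\le k$. Let $E_{k+1}=E_k+\mathbb Rx_k+\mathbb Re_{k+1}$. Then $\|p_k\|\ge\frac12$, and $p_k\to0$ pointwise on $X$.

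The seminorms $\pi_k=dist(\cdot,E_k)$ on $X^{**}$ are weak\* lower semicontinuous and decrease with $k$. Define on $X$
$$\theta=\sum_{j\ge0}2^{-j}\pi_j^2,\qquad\gamma_0=\theta-1,\qquad\gamma_k=\pi_k^2-p_k+\frac{\theta-1}k\quad(k\ge1),$$
and let
$$M=\{x\in X:\gamma_k(x)\le0\ \ \forall k\ge0\}.$$
This set is closed and convex, and $0\in M\subseteq B$. On $2B$ the function $\theta$ is $8$-Lipschitz and every $\gamma_k$ is $13$-Lipschitz.

On $M$ we have $p_k\ge-1/k$. If $x+rB\subseteq M$ with $r\ge0$, then $\langle p_k,x\rangle-r/2\ge-1/k$ for all $k$, so $r=0$. Thus $int(M)=\emptyset$.

Next, $x_n/4\in M$ for every $n$. Indeed, $\theta(x_n/4)\le\frac12$. For $1\le k\le n$ we have $\pi_k^2(x_n/4)\le\frac14=\langle p_k,x_n/4\rangle$, and for $k>n$ both $\pi_k$ and $p_k$ vanish at $x_n$. A weak cluster point $x\in X$ of $(x_n)$ would satisfy $\langle p_k,x\rangle=1$ for all $k$, which is impossible. So $M$ is not weakly compact.

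The essential property of $M$ is
$$a\in M,\quad\xi\in\widetilde M\setminus X\quad\Longrightarrow\quad\tfrac12(a+\xi)\in int(\widetilde M).\tag{11}$$
To prove it, put $\varepsilon=dist(\xi,X)\in(0,1]$ and choose $J\ge1$ with $\pi_J(a)\le\varepsilon/4$. Let $\eta=2^{-J}\varepsilon^2/16$ and $r=\eta/(13J)$. Fix $N\ge J$ and $e\in E_N\cap rB$. Take any $x\in M$ with $\pi_N(x)>3\varepsilon/4$, and put $z=\frac12(a+x)$. For every $k$,
$$\pi_k^2(z)\le\tfrac12\big(\pi_k^2(a)+\pi_k^2(x)\big)-\tfrac14\big(\pi_k(x)-\pi_k(a)\big)^2,$$
and the subtracted term is at least $\varepsilon^2/16$ when $J\le k\le N$. It follows that $\gamma_0(z)\le-\eta$, that $\gamma_k(z)\le-\eta/k$ for all $k\ge1$, and that $\gamma_k(z)\le-\eta$ for $J\le k\le N$. Therefore
$$\gamma_k(z+e)\le-\eta/J+13r=0\qquad(0\le k\le N).$$
For $k>N$, adding $e$ changes neither $\pi_k$ nor $p_k$, so that $\gamma_k(z+e)\le(-\eta+8r)/k\le0$. Hence $z+e\in M$.

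The set $\{\pi_N>3\varepsilon/4\}$ is a weak\* neighbourhood of $\xi$. Letting $x$ tend to $\xi$, we get $\frac12(a+\xi)+e\in\widetilde M$. The radius $r$ does not depend on $N$, and $\bigcup_N(E_N\cap rB)$ is weak\* dense in $rB^{**}$ by Goldstine's theorem. This proves (11). In particular $int(\widetilde M)\ne\emptyset$, so $M$ lies in no closed hyperplane, and (i) is proved.

Let $h$ be as in (ii) and $a\in M\cap dom(h)$. Suppose that the minimization of $h$ over $M$ has a duality gap. By (1) there are $\beta<\inf_Mh$ and $y_n\in[h\le\beta]$ with $dist(y_n,M)\to0$. A weak\* cluster point $\xi$ of $(y_n)$ lies in $\widetilde M$. It does not lie in $X$, since otherwise $\xi\in M$ and $h(\xi)\le\beta$. The closed convex set $A=[h\le h(a)]$ contains $a$ and all $y_n$, so (11) gives
$$\tfrac12(a+\xi)\in\widetilde A\cap int(\widetilde M).$$
Lemma 2.3 (iii), applied to $\delta_M$, shows that $0\in int(M-dom(h))$. By Proposition 2.1 there is no gap, a contradiction. Applying this to $h-p$ for all $p\in X^*$ proves (ii).

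Finally, (ii) for indicator functions $h$ shows that $\delta_M-p_1$ is gap-free. This function vanishes at $0$ and equals $-\frac14$ along the bounded sequence $(x_n/4)$, which has no weakly convergent subsequence. So $(WC)$ fails. □

## 6 Conclusions

We have determined the proper, convex and lower semicontinuous objectives on a Banach space for which $(CCCQ)$, together with a feasible point in the domain, always gives a zero duality gap, and those for which it always gives strong duality. While $(CCCQ)$ can be tested on linear objectives, as shown in [6], an objective can be tested for duality gaps on sets which meet its domain in a point or a ray. In reflexive spaces the resulting criterion consists of the conditions $(RC)$ and $(WC)$. In every separable nonreflexive space there are gap-free objectives that violate $(WC)$, and they are accounted for by interior points in the bidual.
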